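\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Open-loop potentials for difference games with inequality constraints:\\ lower bounds on size and state dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic game is an open-loop potential game if a single optimal control problem yields an open-loop Nash equilibrium. Prasad and Reddy showed that linear quadratic games with inequality constraints have this property when, among other conditions, all players have the same state weights. Their control problem is no larger than the game. We study the cost of dropping this one condition. For $N\ge2$ players, state dimension $n\ge2$ and horizon $K$, we give a family of strongly monotone games with box constraints, obtained by small time-varying perturbations of an explicit potential game. We consider control problems with the same horizon that return the equilibrium exactly for every initial state in a box. For almost every game in the family the following holds. Potential functions in the original variables exist, but semialgebraic ones must have size exponential in $K$. A linear quadratic control problem, convex or not and with any number of auxiliary controls, needs $K^{\Omega(1)}$ inequality constraints in some stage if its state dimension is less than $(N+1)n$. In dimension $n$ the number needed is $\Theta(K)$. The threshold is sharp: in dimension $(N+1)n$, a convex problem with $4n$ inequalities per stage suffices.
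\end{abstract}

\section{Introduction}
Agents who share a power grid, a road network or a natural resource make their decisions over time and under capacity limits. Difference games with inequality constraints are a standard model of such situations. In the linear quadratic case, \cite{RZ15} characterized open-loop Nash equilibria through a complementarity system that contains the state and one co-state for each player. Potential games offer a more economical description, in which one fictitious planner, with one co-state, takes the place of all the players.

\cite{PR20} developed this idea for games with two kinds of actions, one entering the dynamics and the other entering the constraints. In their Definition 3.1, a game is an \emph{open-loop potential difference game} if some optimal control problem with the same dynamics and constraints yields an open-loop Nash equilibrium. Their Theorem 4.2 constructs such a problem for linear quadratic games. The problem does not depend on the initial state, and its stage costs are quadratic. The main restriction is that the state weights must agree, $Q^i_k=Q^j_k$ for all players $i,j$. The definition itself asks for much less, since the planner's objective may be unrelated to the players' costs. It is therefore reasonable to hope that the restriction can be removed, at least when the weights are close and the equilibrium is unique, by allowing a few more pieces, constraints or state variables.

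We show that this hope fails, and we find the exact state dimension at which a linear quadratic planner with stages of bounded size becomes possible. We work with an explicit family of box-constrained games with $N\ge2$ players, $n\ge2$ state variables and horizon $K$. They satisfy the conditions of \citet[Theorem 4.2]{PR20}, except that the time-varying weights $Q^i_k$ may differ by an arbitrarily small amount. A control problem \emph{represents} the game if it returns the equilibrium exactly, stage by stage, for all initial states in a box. For almost every game in the family we prove three things.
\begin{enumerate}
\item Potential functions in the original variables exist (Theorem \ref{thm:exist}). The smallest semialgebraic ones have size $2^{\Theta(K)}$. The lower bound persists with a bounded number of auxiliary controls and any state dimension $d<(N+1)n/2$ (Theorem \ref{thm:algebraic}).
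\item There is a convex linear quadratic representation with state dimension $(N+1)n$ and $4n$ inequalities per stage. There is also a linear quadratic one with state dimension $n$ and at most $4nK$ inequalities per stage (Theorem \ref{thm:upper}).
\item Our main result, Theorem \ref{thm:main}, is that every linear quadratic representation with state dimension $d<(N+1)n$ has a stage with $\Omega(K^{1/\rho})$ inequalities, where $\rho=\max\{1,\,2d-(N+1)n+2\}$. Nonconvex costs, auxiliary controls and equality constraints are allowed without limit. For piecewise linear quadratic problems the same bound holds for the logarithm of the number of pieces.
\end{enumerate}
The upper bounds adapt known constructions, and the lower bounds are the contribution.

Section \ref{sec:model} introduces the games and describes how their equilibria switch between active constraints. Section \ref{sec:general} defines representations and treats semialgebraic potentials. Section \ref{sec:LQ} proves the threshold in the linear quadratic setting. Section \ref{sec:example} spells out the case of two players and a planar state, and Section \ref{sec:conclusions} lists what remains open.

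\subsection{Literature review}
Dynamic counterparts of the potential games of \cite{MS96} are studied in \cite{Slade94}, \cite{GH14}, \cite{AK15}, \cite{Zazo16} and \cite{GZ23}. The closest negative result we know is \citet[Proposition 5]{Hos23}. For unconstrained two-player games with a scalar state, it shows that an exact open-loop potential forces equal state weights from time $2$ on. That result concerns functions that reproduce all unilateral cost differences. It does not exclude a small control problem with the right minimizer, and without inequality constraints such a problem exists for our games (Remark \ref{rem:unconstrained}).

On the positive side, very general feedback laws are known to be optimal for some problem; see \cite{BM86}, \cite{Baes08}, \cite{Hempel15} and \cite{Nguyen17}. These constructions start from a description of the law, which may be very large. Monotone affine variational inequalities can also be written as convex quadratic programs \citep{ABP06}, and \cite{BT26} give a compact version for linear quadratic games. Theorem \ref{thm:upper} is this reformulation arranged by stages. Theorem \ref{thm:main} shows that its state dimension cannot be reduced even by one while the stages keep a bounded number of inequalities. We know of no earlier lower bound of this kind.

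Several ideas in the proofs are borrowed. That heavily discounted convex problems can have chaotic solutions is known from \cite{BM86}. That a non-variational system becomes variational when its variables are doubled goes back to \cite{Bateman31}. Discrete optimality conditions preserve a symplectic form \citep{MW01}, in a weaker sense also in singular cases \citep{DH13}. We transfer this form to the variables of the game by the push-forward of linear Dirac structures \citep{Courant90}. The use of the Schwartz--Zippel lemma to keep random matrix products away from subvarieties appears in \cite{BGGT15}. The difficulty here is that a representation has to reproduce only an $n$-dimensional set of solutions of an $(N+1)n$-dimensional system. This is always possible in dimension $n$, so the obstruction has to involve the size of the problem.

\subsection{Notation}
A prime denotes transposition, $\Id$ is the identity, $\one$ is the all-ones vector, and $\mathbf e_j$ is the $j$th unit vector. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean or spectral norm. The map $\sat$ clips each coordinate to $[0,2]$. The linear part of an affine map $F$ is $\vec F$, and the direction space of a non-empty affine subspace $W$ is $\vec W$. Logarithms are to base $2$. Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $N$ and $n$ unless stated otherwise. Throughout,
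\[
\nu=(N+1)n,\qquad Z=\R^\nu .
\]

\section{Dynamic game model}\label{sec:model}
Let $N,n,K\ge2$ and $\mathcal N=\{1,\dots,N\}$. Player $i$ chooses $u^i_0,\dots,u^i_{K-1}\in\R^n$, and we put $\bu_k=(u^1_k,\dots,u^N_k)$. The coordinates of the constrained actions $v_1,\dots,v_K\in\R^n$ are divided among the players in any fixed way. Given $x_0\in\R^n$, the dynamics and constraints are
\begin{equation}\label{eq:dyn}
x_k=Ax_{k-1}+\sum_{i\in\mathcal N}u^i_{k-1},\qquad 0\le v_k\le2\cdot\one,\qquad k=1,\dots,K .
\end{equation}
With a discount factor $\beta\in(0,1)$, player $i$ minimizes
\begin{equation}\label{eq:cost}
J^i=\sum_{k=1}^K\beta^k\Big(\tfrac12(u^i_{k-1})'(S^i_k)^{-1}u^i_{k-1}+\tfrac12x_k'Q^i_kx_k+p_k'x_k+\tfrac12(v_k-c_k)'C_k^{-1}(v_k-c_k)-x_k'v_k\Big).
\end{equation}
An open-loop Nash equilibrium is a feasible choice of action sequences from which no player can lower her cost by changing her own actions.

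The data $\theta=(A,(S^i_k,Q^i_k,p_k,C_k,c_k)_{i,k})$, with $S^i_k,Q^i_k$ symmetric and $C_k$ diagonal, form a real vector space $\mathcal D_K$. The \emph{reference game} has
\begin{equation}\label{eq:ref}
A=\one\alpha',\quad S^i_k=\tfrac1N\Id,\quad Q^i_k=7\Id,\quad p_k=-\one,\quad C_k=\bar C,\quad c_k=0,
\end{equation}
where $\alpha=-48\mathbf e_1+80\mathbf e_2$ and $\bar C=\operatorname{diag}(6,4,\dots,4)$. Let $\mathcal D_K(\varepsilon)$ be the open set of data whose entries differ from \eqref{eq:ref} by less than $\varepsilon$. The \emph{tail game at time $t$} is the game in which $x_t$ is given and $k$ runs from $t+1$ to $K$. In the next two lemmas, ``sufficiently small'' refers to thresholds that depend only on $N$ and $n$.

\begin{lemma}\label{lem:unique}
Let $\beta$ and $\varepsilon$ be sufficiently small and let $\theta\in\mathcal D_K(\varepsilon)$. Then the game is strongly monotone. For each $x_0$ it has exactly one open-loop Nash equilibrium, which depends continuously on $x_0$. The equilibrium is characterized by \eqref{eq:dyn} and the following equations for $i\in\mathcal N$ and $k=1,\dots,K$, where $\lambda^i_{K+1}=0$:
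\begin{subequations}\label{eq:NE}
\begin{align}
u^i_{k-1}&=-\beta^{-k}S^i_k\lambda^i_k,\label{eq:NEu}\\
\lambda^i_k&=A'\lambda^i_{k+1}+\beta^k(Q^i_kx_k+p_k-v_k),\label{eq:NEl}\\
v_k&=\sat(C_kx_k+c_k).\label{eq:NEv}
\end{align}
\end{subequations}
The same holds for every tail game.
\end{lemma}
\begin{proof}
The pseudo-gradient, which lists the gradient of each player's cost in her own actions, is affine. Let $\delta x^i$ be the response of the state to a change $\delta u^i$, and let $\delta x=\sum_i\delta x^i$. The quadratic form of the linear part of the pseudo-gradient is
\begin{equation}\label{eq:B}
\mathcal B=\sum_{k=1}^K\beta^k\Big(\sum_i(\delta u^i_{k-1})'(S^i_k)^{-1}\delta u^i_{k-1}+\sum_i(\delta x^i_k)'Q^i_k\delta x_k-2\delta x_k'\delta v_k+\delta v_k'C_k^{-1}\delta v_k\Big).
\end{equation}
Let $\|\cdot\|^2$ be the sum of squared Euclidean norms in which $\delta u^i_{k-1}$, $\delta x^i_k$ and $\delta v_k$ have weight $\beta^k$. If $\sqrt\beta\,|A|_2\le\frac12$, then $\|\delta x^i\|\le\frac12\|\delta x^i\|+\|\delta u^i\|$, so $\|\delta x^i\|\le2\|\delta u^i\|$. When $S^i_k,Q^i_k,C_k$ take their reference values, completing the square gives
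\[
\mathcal B\ge N\sum_i\|\delta u^i\|^2+\big(\tfrac16-\tfrac17\big)\|\delta v\|^2 .
\]
Their actual values change $\mathcal B$ by $O(\varepsilon)(\sum_i\|\delta u^i\|^2+\|\delta v\|^2)$. Hence $\mathcal B$ is positive definite for small $\varepsilon$.

In particular each player's problem is strictly convex. The action sets form a product, so the equilibria are the solutions of a strongly monotone affine variational inequality. It has a unique solution, which is Lipschitz in the constant term \citep[Section 2.3]{FP03}. Equations \eqref{eq:NE} are the players' first-order conditions. The argument applies unchanged to a tail game.
\end{proof}

\begin{remark}\label{rem:potential}
If $Q^1_k=\dots=Q^N_k$ for all $k$, the game satisfies the conditions of \citet[Theorem 4.2]{PR20}. Their control problem then has $n$ states and $2n$ inequalities per stage. It is strictly convex, because its Hessian form is $\mathcal B$.
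\end{remark}

\subsection{Switching structure of the equilibria}
A trajectory has \emph{letter $0$} at time $k$ if all coordinates of $C_kx_k+c_k$ are negative. It has \emph{letter $1$} if they all lie in $(0,2)$. It \emph{follows the word} $a\in\{0,1\}^K$ if it has letter $a_k$ at each time $k=1,\dots,K$. In that case \eqref{eq:NEv} reads $v_k=a_k(C_kx_k+c_k)$.

\begin{lemma}\label{lem:words}
Let $\beta$ and $\varepsilon$ be sufficiently small and let $\theta\in\mathcal D_K(\varepsilon)$. Every word in $\{0,1\}^K$ is followed by the equilibrium from some $x_0$ with $|x_0|<1$.
\end{lemma}
\begin{proof}
Along an equilibrium put $\hat\lambda_k=\beta^{-k}(\lambda^1_k,\dots,\lambda^N_k)$ and $y_k=1+\alpha'x_{k-1}$. We show that $y_k$ nearly follows a tent map. The map $\Psi(x)=8x-\sat(\bar Cx)$ acts on each coordinate separately, with slopes at least $2$, and $\Psi(0)=0$. By \eqref{eq:dyn} and \eqref{eq:NE},
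\[
x_k+\sum_iS^i_k\big(Q^i_kx_k+p_k-\sat(C_kx_k+c_k)+\beta A'\hat\lambda^i_{k+1}\big)=Ax_{k-1}.
\]
Compare this equation with its form for the data \eqref{eq:ref}, and use \eqref{eq:NEl}. We obtain a constant $\gamma\ge1$ such that
\begin{align}
|\Psi(x_k)-y_k\one|&\le\gamma\varepsilon(1+|x_k|+|x_{k-1}|)+\gamma\beta|\hat\lambda_{k+1}|,\label{eq:est1}\\
|\hat\lambda_k|&\le\gamma(1+|x_k|+\beta|\hat\lambda_{k+1}|).\label{eq:est2}
\end{align}
Put $\Gamma=258\gamma$ and assume $\gamma(\varepsilon+\beta\Gamma)\le10^{-5}$. We claim that $|\hat\lambda_{k+1}|\le\Gamma(1+|x_k|)$ for all $k$. This holds for $k=K$. If it holds for $k$, then \eqref{eq:est1} gives
\begin{equation}\label{eq:est3}
|\Psi(x_k)-y_k\one|\le10^{-5}(1+|x_k|+|x_{k-1}|).
\end{equation}
Since $|\Psi(x_k)|\ge2|x_k|$ and $|y_k|\le1+128|x_{k-1}|$, it follows that $|x_k|\le2+129|x_{k-1}|$. Now \eqref{eq:est2} gives $|\hat\lambda_k|\le2\gamma(1+|x_k|)\le\Gamma(1+|x_{k-1}|)$. This proves the claim, and with it \eqref{eq:est3} for all $k$.

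Let $\chi(y)=\Psi^{-1}(y\one)$. Then $\chi(y)=\frac y8\one$ for $y\le0$, and $\chi(y)=y(\frac12,\frac14,\dots,\frac14)'$ for $0\le y\le\frac12$. In both cases $1+\alpha'\chi(y)=1-4|y|$. Suppose that $|x_{k-1}|<1$ and $|y_k|\le\frac12$. Then $|x_k|\le131$, and \eqref{eq:est3} yields
\begin{equation}\label{eq:tent}
|x_k-\chi(y_k)|\le10^{-3},\qquad |x_k|<1,\qquad \big|y_{k+1}-(1-4|y_k|)\big|<\tfrac14 .
\end{equation}
Let $Y_1=[\frac1{16},\frac12]$ and $Y_0=-Y_1$. The coordinates of $\bar C\chi(y)$ lie in $[\frac1{16},\frac32]$ for $y\in Y_1$ and are at most $-\frac1{32}$ for $y\in Y_0$. Also $|C_kx_k+c_k-\bar C\chi(y_k)|\le0.006+2\varepsilon<\frac1{32}$. So if $y_k\in Y_j$, the letter at time $k$ is $j$.

Fix a word $a$ and take $x_0=\tau\mathbf e_2$ with $\tau\in[-\frac1{40},0]$. Each $y_k$ is continuous in $\tau$. Suppose that on some closed interval of values of $\tau$ we have $|x_{k-1}|<1$ and $y_k$ takes every value in $[-\frac12,\frac12]$. This is true for $k=1$. Then $y_k$ maps some closed subinterval exactly onto $Y_{a_k}$. On this subinterval the letter at time $k$ is $a_k$, and $|x_k|<1$. Since $1-4|y|$ takes the values $\frac34$ and $-1$ on $Y_{a_k}$, \eqref{eq:tent} shows that $y_{k+1}$ takes every value in $[-\frac12,\frac12]$ there. Induction on $k$ finishes the proof.
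\end{proof}

\begin{assumption}\label{asm}
From now on $\beta$ and $\varepsilon$ are fixed, independently of $K$, so that Lemmas \ref{lem:unique} and \ref{lem:words} apply. A \emph{game} means \eqref{eq:dyn}--\eqref{eq:cost} with data in $\mathcal D_K(\varepsilon)$.
\end{assumption}

Put $z_k=(x_k,\lambda^1_{k+1},\dots,\lambda^N_{k+1})\in Z$. By \eqref{eq:NEu}, $z_k$ is a linear function of $(x_k,\bu_k)$ for $k<K$. For any $\theta\in\mathcal D_K$ with $A$ invertible and any $j\in\{0,1\}$, define the affine map $F^j_k(x,\lambda)=(\tilde x,\tilde\lambda)$ by
\begin{equation}\label{eq:F}
\tilde\lambda^i=A'\lambda^i+\beta^k\big(Q^i_kx+p_k-j(C_kx+c_k)\big),\qquad
\tilde x=A^{-1}\Big(x+\beta^{-k}\sum_iS^i_k\tilde\lambda^i\Big).
\end{equation}
Its linear part has determinant $(\det A)^{N-1}$. For a word $a$ and $t<t'$ let
\[
G^a_{t,t'}=F^{a_{t+1}}_{t+1}\circ\dots\circ F^{a_{t'}}_{t'},\qquad \mathcal T^a_t=G^a_{t,K}(\R^n\times\{0\}).
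\]
An equilibrium that follows $a$ satisfies $z_t=G^a_{t,t'}(z_{t'})$ and $z_K=(x_K,0)$. For a game with $A$ invertible, let $O_a$ be the set of $x_K$ for which the trajectory $z_t=G^a_{t,K}(x_K,0)$ follows $a$ and has $|x_0|<1$. Every such trajectory is an equilibrium by Lemma \ref{lem:unique}. The set $O_a$ is open, and it is non-empty by Lemma \ref{lem:words}.

\subsection{Generic games}
We next show that, for most data, few of the maps $G^a_{t,t'}$ satisfy any given equation of low degree. Let $\mathcal G$ be the group of affine maps of $Z$ whose linear part has determinant $1$. The superscript $0$ will denote the all-zero word. Then $\hat G^a_{t,t'}=G^a_{t,t'}\circ(G^0_{t,t'})^{-1}$ belongs to $\mathcal G$. A polynomial on $\mathcal G$ is a polynomial in the matrix and translation entries. All probabilities refer to a uniformly random word $a\in\{0,1\}^K$.

\begin{lemma}\label{lem:generic}
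There is a constant $\kappa\ge1$, and for each $K$ a non-zero polynomial $\Pi_K$ on $\mathcal D_K$, with the following property. If $\Pi_K(\theta)\ne0$, then $A$ is invertible and the following hold for all integers $r\ge1$ and $0\le t<t'\le K$.
\begin{enumerate}
\item[(a)] If $\varphi$ is a polynomial of degree at most $r$ that does not vanish identically on $\mathcal G$, then
\[
\Pr\big[\varphi(\hat G^a_{t,t'})=0\big]\le\kappa r\,2^{-(t'-t)/\kappa}.
\]
\item[(b)] A non-zero polynomial on $Z$ of degree at most $r$ vanishes identically on $\mathcal T^a_t$ with probability at most $\kappa r\,2^{-(K-t)/\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (b) follows from (a) by composing the polynomial with $g\mapsto g(G^0_{t,K}(0))$. For (a), fix $t$ and $t'$. We first find one point of $\mathcal D_K$, not necessarily in $\mathcal D_K(\varepsilon)$, at which the bound holds. We take $A=\Id$. All data that are not mentioned are zero, and a stage with zero data acts as the identity.

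\emph{Stages that ignore the letter.} Number the blocks $x,\lambda^1,\dots,\lambda^N$ by $0,1,\dots,N$. For $i\ne j$ let $E_{ij}(X)$ be the identity matrix with $X$ placed in block $(i,j)$. By \eqref{eq:F}, one stage can realize $E_{i0}(Q)$ or $E_{0j}(S)$ for any symmetric $Q$ or $S$. For distinct $i,j,l$, the commutator of $E_{ij}(X)$ and $E_{jl}(Y)$ is $E_{il}(XY)$. Hence products of stages give $E_{ij}(QS)$ for distinct $i,j\ge1$. Such pairs exist because $N\ge2$. Products of two symmetric matrices span all matrices, so we get $E_{ij}(X)$ for every $X$. Commutators with $E_{j0}(\Id)$ and $E_{0i}(\Id)$ then give all $E_{i0}(X)$ and $E_{0j}(X)$. An elementary matrix whose off-diagonal entry lies inside a diagonal block is a commutator of two of those already obtained. Thus every element of $\mathrm{SL}_\nu(\R)$ is realized by finitely many consecutive stages, whatever their letters.

\emph{Stages that use the letter.} Let $f=(0,\mathbf e_1,\dots,\mathbf e_1)\in Z$, and consider the two one-parameter groups
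\begin{equation}\label{eq:oneparam}
z\mapsto z+\tau(\mathbf e_1'x)f\qquad\text{and}\qquad z\mapsto z+\tau f .
\end{equation}
Take $C_k$ proportional to $\mathbf e_1\mathbf e_1'$, or $c_k$ proportional to $\mathbf e_1$. Then stage $k$ realizes the corresponding group element with $\tau$ equal to any prescribed multiple of $a_k$.

\emph{A grid in $\mathcal G$.} By Gaussian elimination there is a fixed list $U_1,\dots,U_q$ of one-parameter groups, each consisting of elementary matrices or of translations along an axis, such that
\[
\Phi(\tau_1,\dots,\tau_q)=U_1(\tau_1)\circ\dots\circ U_q(\tau_q)
\]
maps $\R^q$ onto $\mathcal G$. Since $\nu\ge3$, we can write $U_l(\tau)=g_lX_l(\tau)g_l^{-1}$, where $g_l\in\mathrm{SL}_\nu(\R)$ and $X_l$ is one of the groups \eqref{eq:oneparam}. Let $\kappa_0$ stages suffice to realize all the $g_l$ and $g_l^{-1}$, and put $\kappa=q\,2^{1+\kappa_0/q}$. The bound in (a) is trivial if $t'-t<\kappa_0$. Otherwise put $B=\lfloor(t'-t-\kappa_0)/q\rfloor$. Between the stages for $g_l$ and those for $g_l^{-1}$, place $B$ stages that realize $X_l$ at $1,2,\dots,2^{B-1}$ times their letters. Then $G^0_{t,t'}$ is the identity and $\hat G^a_{t,t'}=\Phi(\tau)$, with $\tau$ uniform on $\{0,\dots,2^B-1\}^q$. The polynomial $\varphi\circ\Phi$ is non-zero and has degree at most $qr$. By the Schwartz--Zippel lemma \citep{Schwartz80}, it vanishes on a fraction at most $qr2^{-B}\le\kappa r2^{-(t'-t)/\kappa}$ of this grid.

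\emph{From one point to generic data.} The bound is trivial for $r>2^K$. Fix $r\le2^K$ and a set $\mathcal S$ of words whose probability exceeds the bound. Let $\varphi_1,\varphi_2,\dots$ be a basis of the space of functions on $\mathcal G$ given by polynomials of degree at most $r$. The entries of the matrix $(\varphi_l(\hat G^a_{t,t'}))_{a\in\mathcal S,\,l}$ are polynomials in $\theta$ and $1/\det A$. At the point constructed above, this matrix has full column rank. So one of its maximal minors is a non-zero rational function of $\theta$. There are finitely many choices of $(t,t',r,\mathcal S)$. Let $\Pi_K$ be the product of $\det A$ and the numerators of the chosen minors. If $\Pi_K(\theta)\ne0$, no $\varphi$ as in (a) can vanish on all the words of such a set $\mathcal S$.
\end{proof}

\begin{definition}
A game is \emph{generic} if $\Pi_K(\theta)\neq0$.
\end{definition}
Generic games form an open dense subset of full measure in $\mathcal D_K(\varepsilon)$. They include games with rational data arbitrarily close to the reference game. The polynomials $\varphi$ in Lemma \ref{lem:generic} may be chosen after $\theta$.

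\section{Open-loop potentials of general form}\label{sec:general}
To make the lower bounds independent of any particular construction, we let the planner choose her own states, controls, dynamics and constraints:
\begin{equation}\label{eq:OCP}
\begin{aligned}
\mathrm{OCP}:\qquad&\min\ \sum_{k=0}^KP_k(s_k,w_k)\\
\text{subject to}\quad&s_0=x_0,\qquad s_{k+1}=f_k(s_k,w_k)\ \ (k<K),\qquad(s_k,w_k)\in\mathcal U_k\ \ (k\le K).
\end{aligned}
\end{equation}
Here $s_1,\dots,s_K\in\R^d$, and $d\ge1$ is the \emph{state dimension}. The problem comes with output maps $h_k$ defined on $\mathcal U_k$. All of its data may depend on the whole game, but not on $x_0$.

\begin{definition}\label{def:rep}
OCP \emph{represents} the game if, for every $x_0$ with $|x_0|<1$, it has an optimal solution, and every optimal solution satisfies $h_k(s_k,w_k)=(x_k,\bu_k,v_k)$ for all $k$. The right side is the equilibrium from $x_0$, with $v_0$ and $\bu_K$ omitted.
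\end{definition}
Potential functions in the sense of \citet[Definition 3.1]{PR20} correspond to $s_k=x_k$ and $w_k=(\bu_k,v_k)$, with the dynamics and constraints \eqref{eq:dyn} and the identity as output map. We call this a representation \emph{in the original variables}. We require one problem to serve all initial states, as their construction does. For a single initial state one could simply minimize the distance to the equilibrium.

\begin{definition}\label{def:size}
Let $M\ge2$.
\begin{enumerate}
\item[(a)] Stage $k$ has \emph{algebraic size} at most $M$ if the graph of $(f_k,P_k,h_k)$ over $\mathcal U_k$ is defined by a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$.
\item[(b)] OCP is \emph{piecewise linear quadratic with at most $M$ pieces per stage} if each $\mathcal U_k$ is a union of at most $M$ sets, each open in its affine hull, on each of which $f_k$ and $h_k$ are affine and $P_k$ is a polynomial of degree at most $2$.
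\end{enumerate}
\end{definition}

Without a restriction on size, potential functions are easy to find.

\begin{theorem}\label{thm:exist}
Under Assumption \ref{asm}, every game has a representation in the original variables with continuous potential functions. It is piecewise linear quadratic with $2^{O(K)}$ pieces per stage, and each stage has algebraic size $2^{O(K)}$.
\end{theorem}
\begin{proof}
Let $\psi_k(x)$ be the value of $\bu_k$ in the equilibrium of the tail game at time $k$ from $x_k=x$. Put
\[
P_k(x,\bu,v)=|\bu-\psi_k(x)|_2^2+|v-\sat(C_kx+c_k)|_2^2,
\]
omitting the first term for $k=K$ and the second for $k=0$. Exactly one trajectory from $x_0$ has cost zero. It is the equilibrium, since each tail of a solution of \eqref{eq:NE} solves the system of the tail game.

Split the equilibria of the tail game according to the position of each coordinate of each $C_lx_l+c_l$ relative to $0$ and $2$. This gives at most $5^{nK}$ sets, each defined by $O(K)$ linear equations and strict inequalities. By uniqueness, the projection to $x_k$ is injective on each set, and hence on its affine hull. So each set is the graph of an affine map over a relatively open polyhedron defined by $O(K)$ linear conditions. The second term and the faces of the box for $v$ multiply the number of pieces by a constant. Both size bounds follow.
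\end{proof}

\begin{remark}\label{rem:unconstrained}
If the inequalities are removed from \eqref{eq:dyn}, the equilibrium is affine in the state, and this construction gives quadratic potential functions. The lower bounds below are therefore caused by the inequality constraints.
\end{remark}

The exponential size cannot be avoided. We use two facts from real algebraic geometry \citep[Chapters 5 and 14]{BPR06}. First, a semialgebraic map does not increase dimension. Second, a first-order formula involving at most $M\ge2$ real polynomials of degree at most $M$ is equivalent to a quantifier-free formula involving at most $M^\gamma$ polynomials of degree at most $M^\gamma$. Here $\gamma$ depends only on the total number of free and quantified variables.

For $1\le k\le K-1$, let $\bar h_k$ be $h_k$ followed by the linear map $(x_k,\bu_k,v_k)\mapsto z_k$.

\begin{theorem}\label{thm:algebraic}
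Let Assumption \ref{asm} hold, and let OCP represent a generic game with state dimension $d<\nu/2$. Suppose that stage $k$, where $1\le k\le K-1$, has at most $n_w$ scalar controls and algebraic size at most $M$. Then
\[
M\ge2^{c(K-k)},
\]
where $c>0$ depends only on $N$, $n$ and $n_w$. In particular, every semialgebraic representation in the original variables has a stage of algebraic size $2^{\Omega(K)}$.
\end{theorem}
\begin{proof}
Call $w$ \emph{cheapest} for $(s,s^+)$ if it minimizes $P_k(s,w)$ subject to $(s,w)\in\mathcal U_k$ and $f_k(s,w)=s^+$. Put $g(s,s^+)=z$ if a cheapest control exists and every cheapest control has $\bar h_k(s,w)=z$. This defines a semialgebraic map on a subset of $\R^{2d}$. Since $2d<\nu$, its image has empty interior in $Z$.

The image is defined by a first-order formula with a bounded number of variables and $O(M)$ polynomials of degree at most $M$. So it has a quantifier-free description by at most $M^\gamma$ non-zero polynomials of degree at most $M^\gamma$, where $\gamma=\gamma(N,n,n_w)$. A point of the image at which none of them vanishes would be an interior point. Their product $\varphi$ therefore vanishes on the image, and $\deg\varphi\le M^{2\gamma}$.

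In an optimal solution, $w_k$ is cheapest for $(s_k,s_{k+1})$. Replacing it by another cheapest control gives another optimal solution, which must have the same output. Hence $z_k=g(s_k,s_{k+1})$, and $\varphi(z_k)=0$ along every equilibrium with $|x_0|<1$. Each $O_a$ is open and non-empty, so $\varphi$ vanishes on $\mathcal T^a_k$ for every word $a$. Lemma \ref{lem:generic}(b) gives $1\le\kappa M^{2\gamma}2^{-(K-k)/\kappa}$. Since $M\ge2$, the bound follows. For the last statement take $k=1$, and note that $n<\nu/2$.
\end{proof}

\section{Linear quadratic representations}\label{sec:LQ}
We call OCP \emph{linear quadratic with $m$ inequalities per stage} if $f_k$ and $h_k$ are affine, $P_k$ has degree at most $2$, and $\mathcal U_k$ is defined by linear equations and at most $m$ linear inequalities. We take $m\ge1$. Splitting $\mathcal U_k$ according to the set of active inequalities gives at most $2^m$ pieces per stage. The problem is \emph{convex} if, for each $x_0$, its total cost is convex on its feasible set. We begin with the upper bounds, which minimize a complementarity gap as in \cite{ABP06} and \cite{BT26}.

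\begin{theorem}\label{thm:upper}
Under Assumption \ref{asm}, every game has
\begin{enumerate}
\item[(a)] a convex linear quadratic representation with $d=\nu$ and $4n$ inequalities per stage;
\item[(b)] a linear quadratic representation with $d=n$ and $4nK$ inequalities per stage.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take the state $s_k=(x_k,\lambda^1_k,\dots,\lambda^N_k)$ for $k\ge1$. The control $w_k$ consists of $\bu_k$ and $\lambda^1_{k+1},\dots,\lambda^N_{k+1}$ if $k<K$, together with $v_k,\mu_k\in\R^n$ if $k\ge1$. Impose \eqref{eq:dyn}, \eqref{eq:NEu} and \eqref{eq:NEl}, with $\lambda^i_{K+1}=0$. For $k\ge1$ impose also
\begin{equation}\label{eq:gap}
\mu_k\ge0,\qquad\Delta_k:=C_k^{-1}(v_k-c_k)-x_k+\mu_k\ge0,
\end{equation}
and use the stage cost $\beta^k\big(v_k'\Delta_k+\mu_k'(2\cdot\one-v_k)\big)$. This cost is non-negative. It vanishes for some feasible $\mu_k$ exactly when \eqref{eq:NEv} holds. By Lemma \ref{lem:unique}, the optimal value is zero and every optimal solution outputs the equilibrium.

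The quadratic part of the total cost is $\sum_k\beta^k\delta v_k'(C_k^{-1}\delta v_k-\delta x_k)$. On the feasible set, the gradient of $J^i$ in $u^i$ vanishes for every $i$. So on differences of feasible points this expression equals the form $\mathcal B$ in \eqref{eq:B}, and it is non-negative.

(b) Take $s_k=x_k$. Let $w_k$ consist of $v_k$, $\mu_k$ and a private copy of all variables of problem (a) for the tail game at time $k$. Give stage $k$ all constraints and costs of this copy, together with the inequalities and cost for $(v_k,\mu_k)$ above. Let $\bu_k$ be the first action of the copy, and use the dynamics \eqref{eq:dyn}. The minimum total cost is zero. It is attained only if $\bu_k=\psi_k(x_k)$ and \eqref{eq:NEv} holds for all $k$.
\end{proof}

\subsection{Structure of optimal solutions}
For $d\ge\nu/2$, the pair $(s_k,s_{k+1})$ has enough coordinates to determine an arbitrary point of $Z$, and the proof of Theorem \ref{thm:algebraic} no longer applies. We use a quantity that the planner's optimality conditions conserve.

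Fix a piecewise linear quadratic representation of a generic game. Let $b$ be a piece of stage $k$, where $1\le k\le K-1$, and let $E$ be its affine hull. Extend $P_k,f_k,\bar h_k$ from $b$ to $E$ by their polynomial formulas. Let $\Lambda_{k,b}\subset\R^{2d}\times\R^{2d}\times Z$ be the set of points
\[
\xi=(\zeta,\zeta^+,z),\qquad\zeta=(s,\pi),\qquad\zeta^+=(s^+,\pi^+),
\]
for which there is $w$ with the following properties: $(s,w)\in E$, $s^+=f_k(s,w)$, $z=\bar h_k(s,w)$, and $(s,w)$ is a stationary point on $E$ of $P_k-\pi's+(\pi^+)'f_k$. These conditions are affine, so $\Lambda_{k,b}$ is an affine subspace, possibly empty.

Consider an optimal solution with $|x_0|<1$, and choose pieces $b_k\ni(s_k,w_k)$. The solution is a local minimizer of a quadratic function subject only to affine equations, namely the dynamics and membership in the affine hulls of the $b_k$. So there are Lagrange multipliers $\pi_k$ for the dynamics, and they give points
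\[
\xi_k\in\Lambda_{k,b_k}\qquad\text{with}\qquad\zeta^+_k=\zeta_{k+1}.
\]
The last component of $\xi_k$ is the equilibrium value $z_k$.

A \emph{variation} of this solution on an interval $I=\{t,\dots,t'\}\subset\{1,\dots,K-1\}$ is a sequence $\delta\xi_k\in\vec\Lambda_{k,b_k}$, $k\in I$, with $\delta\zeta^+_k=\delta\zeta_{k+1}$ for $t\le k<t'$. Let
\[
\sigma\big((s,\pi),(\tilde s,\tilde\pi)\big)=\pi'\tilde s-\tilde\pi's
\]
be the standard symplectic form on $\R^{2d}$. A subspace on which a non-degenerate skew form vanishes has at most half the dimension of the whole space.

\begin{lemma}\label{lem:variation}
Variations of an optimal solution on $I=\{t,\dots,t'\}$ have the following properties.
\begin{enumerate}
\item[(a)] For two variations, $\sigma(\delta\zeta_k,\delta\tilde\zeta_k)=\sigma(\delta\zeta^+_k,\delta\tilde\zeta^+_k)$. Hence this number does not depend on $k\in I$.
\item[(b)] If $\delta s_t=0$ and $\delta s^+_{t'}=0$, then $\delta z_k=0$ for all $k\in I$.
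\item[(c)] $\dim\Lambda_{k,b_k}\le2d$ for all $k\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $E_k$ be the affine hull of $b_k$, and let $H_k$ be the Hessian form of $P_k$ on $\vec E_k$. Each $\delta\xi_k$ comes from some $\eta_k=(\delta s_k,\delta w_k)\in\vec E_k$ such that
\begin{equation}\label{eq:hess}
H_k(\eta_k,\tilde\eta)=\delta\pi_k'\,\delta\tilde s-(\delta\pi^+_k)'\vec f_k(\tilde\eta)\qquad\text{for all }\tilde\eta=(\delta\tilde s,\delta\tilde w)\in\vec E_k .
\end{equation}
Part (a) follows because $H_k$ is symmetric.

For (b), replace $(s_k,w_k)$ by $(s_k,w_k)+\tau\eta_k$ for $k\in I$, and leave the other stages unchanged. For small $|\tau|$ the result is feasible and stays in the same pieces. Its cost is a polynomial of degree at most $2$ in $\tau$. The first derivative at $0$ vanishes by optimality. By \eqref{eq:hess}, the second derivative is
\[
\sum_{k\in I}H_k(\eta_k,\eta_k)=\delta\pi_t'\,\delta s_t-(\delta\pi^+_{t'})'\,\delta s^+_{t'}=0 .
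\]
So the new solution is also optimal, and by Definition \ref{def:rep} its outputs are unchanged.

For (c), apply (b) to the interval $\{k\}$. It shows that $\delta\xi\mapsto(\delta\zeta,\delta\zeta^+)$ is injective on $\vec\Lambda_{k,b_k}$. By (a), the non-degenerate form $\sigma\oplus(-\sigma)$ on $\R^{4d}$ vanishes on the image.
\end{proof}

We now transfer $\sigma$ to $Z$. Let $W$ be a non-empty affine subspace of $\R^{2d}\times\R^{2d}\times Z$, and write $z(W)$ for its projection to $Z$. Put
\[
W^\circ=\{\delta\xi\in\vec W:\ \sigma(\delta\zeta,\delta\tilde\zeta)=0\text{ for all }\delta\tilde\xi\in\vec W\text{ with }\delta\tilde z=0\},\qquad Z_W=z(W^\circ).
\]
For $\delta\xi,\delta\tilde\xi\in W^\circ$, the number $\sigma(\delta\zeta,\delta\tilde\zeta)$ depends only on $\delta z$ and $\delta\tilde z$. It therefore defines a skew form $\omega_W$ on $Z_W$. The pair $(Z_W,\omega_W)$ depends only on $\vec W$.

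The next lemma is the source of the threshold $d=\nu$.

\begin{lemma}\label{lem:form}
Let $d<\nu$, and let $a$ be a word. Let $\mathcal X$ be a linear space of variations of an optimal solution on $I$, all of which satisfy $\delta z_{k-1}=\vec F^{a_k}_k\delta z_k$ whenever $k-1,k\in I$. Let $t_0<\dots<t_d$ lie in $I$, and let $W_l$ be the projection of $\mathcal X$ to time $t_l$. Suppose that $z(W_l)=Z$ for every $l$. Then $\omega_{W_1}\ne0$, the map $\vec G=\vec G^a_{t_0,t_1}$ sends $Z_{W_1}$ onto $Z_{W_0}$, and
\begin{equation}\label{eq:transport}
\omega_{W_0}(\vec Ge,\vec G\tilde e)=\omega_{W_1}(e,\tilde e)\qquad\text{for all }e,\tilde e\in Z_{W_1}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:variation}(a), $\sigma(\delta\zeta_k,\delta\tilde\zeta_k)$ is a skew form on $\mathcal X$ that does not depend on $k$. The maps $\vec F^{a_k}_k$ are invertible, so the subspace $\mathcal X_0=\{\delta z_k=0\}$ of $\mathcal X$ does not depend on $k$ either. Let $\mathcal X^\circ$ be the set of elements of $\mathcal X$ that are orthogonal to $\mathcal X_0$ for this form. Its projection to time $t_l$ is $W_l^\circ$. This gives $\vec GZ_{W_1}=Z_{W_0}$ and \eqref{eq:transport}. It remains to show that the form does not vanish on $\mathcal X^\circ$.

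We claim that for some $l$, every element of $\mathcal X$ with $\delta\zeta_{t_l}=0$ has $\delta z_{t_l}=0$. Otherwise choose a counterexample for each $l$, and replace its entries before time $t_l$ by zero. The results are $d+1$ variations on $I$, not necessarily in $\mathcal X$. Each has $\delta s=0$ at the first time of $I$. Some non-trivial linear combination of them has $\delta s^+=0$ at the last time of $I$, because this is a system of $d$ linear equations. If $l$ is the smallest index with a non-zero coefficient, the combination has $\delta z_{t_l}\ne0$. This contradicts Lemma \ref{lem:variation}(b).

Take $l$ as in the claim. Let $Y$ and $U$ be the images of $\mathcal X$ and $\mathcal X_0$ under $\delta\zeta_{t_l}$. The kernel of this map lies in $\mathcal X_0$, so
\[
\dim Y-\dim U=\dim\mathcal X-\dim\mathcal X_0=\nu .
\]
The image of $\mathcal X^\circ$ is $Y\cap U^\perp$, where $\perp$ refers to $\sigma$. Its dimension is at least $\dim Y-\dim U=\nu>d$. Hence $\sigma$ does not vanish on it.
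\end{proof}

\subsection{Lower bound below the threshold}
\begin{theorem}\label{thm:main}
Let Assumption \ref{asm} hold. There is $c=c(N,n)>0$ with the following property. Suppose that a generic game with horizon $K$ is represented by a piecewise linear quadratic problem with state dimension $d<(N+1)n$ and at most $M$ pieces per stage, where $M\ge2$. Then
\[
\log M\ge cK^{1/\rho},\qquad\rho=\max\{1,\ 2d-(N+1)n+2\}.
\]
In particular, a linear quadratic representation with this state dimension and $m$ inequalities per stage has $m\ge cK^{1/\rho}$.
\end{theorem}

The points $\xi_t$ lie on at most $M$ affine subspaces of dimension at most $2d$. The proof lowers this dimension one unit at a time, for most words and times, at the price of using more subspaces. Where the dimension cannot be lowered, Lemma \ref{lem:form} makes a long product of the maps $F_k$ carry one of a few skew forms to another, which is rare. Once the dimension is below $\nu$, most points $z_t$ lie on few hyperplanes, and Lemma \ref{lem:generic}(b) bounds their number from below.

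\begin{proof}
\emph{Step 1: parameters.} Let $\ell=\rho-1$, so that $2d-\ell<\nu$, and let $K'=\lfloor K/2\rfloor$. Put $M_0=M$. For $0\le j<\ell$ define
\[
T_j=\lceil\gamma\log M_j\rceil,\qquad L_j=8\ell dT_j,\qquad M_{j+1}=(2M)^{2L_j}(2L_jM_j)^{d+1}.
\]
Since $M_j\ge2$, we can choose the constant $\gamma$ so large that
\begin{equation}\label{eq:gamma}
(2L_jM_j)^2\cdot2\kappa\,2^{-T_j/\kappa}\le\frac1{8\ell}\qquad(0\le j<\ell).
\end{equation}
We have $\log M_{j+1}=O(\log M\cdot\log M_j)$, and so $\log M_\ell=O((\log M)^\rho)$. It is enough to prove that $\log M_\ell=\Omega(K)$. This is clear if some $L_j$ exceeds $K'$, because $\log M_\ell\ge L_j$. Otherwise, for each $j<\ell$, partition $\{1,\dots,K'\}$ into intervals with between $L_j$ and $2L_j$ elements. We call them the \emph{windows of level $j$}.

\emph{Step 2: lists of subspaces.} For $1\le t\le K'$ and $0\le j\le\ell$ we define a list $\mathcal W^j_t$ of at most $M_j$ non-empty affine subspaces of dimension at most $2d-j$. The lists depend only on the game and its representation. The list $\mathcal W^0_t$ consists of the non-empty $\Lambda_{t,b}$ of dimension at most $2d$.

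Given the lists of level $j$, let $I$ be a window of level $j$. Choose a piece $b_k$ and a letter $a_k$ for each $k\in I$. Choose times $t_0<\dots<t_d$ in $I$ and subspaces $W_l\in\mathcal W^j_{t_l}$. There are at most $M_{j+1}$ such choices. Each defines the affine space of all sequences $(\xi_k)_{k\in I}$ such that
\begin{equation}\label{eq:window}
\begin{gathered}
\xi_k\in\Lambda_{k,b_k}\quad(k\in I),\qquad\xi_{t_l}\in W_l\quad(0\le l\le d),\\
\zeta^+_{k-1}=\zeta_k\quad\text{and}\quad z_{k-1}=F^{a_k}_k(z_k)\quad(k-1,k\in I).
\end{gathered}
\end{equation}
For $t\in I$, let $\mathcal W^{j+1}_t$ consist of those projections of these spaces to time $t$ that are non-empty and have dimension at most $2d-j-1$.

Finally, let $\mathcal H_t$ be the set of proper affine subspaces of $Z$ of the form $z(W)$, with $W$ in one of the lists $\mathcal W^0_t,\dots,\mathcal W^\ell_t$. It has at most $\rho M_\ell$ elements.

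\emph{Step 3: one equilibrium for each word.} The non-empty open set $O_a$ is not covered by finitely many proper affine subspaces. So we can choose $x_K\in O_a$ such that, for all $t\le K'$ and $H\in\mathcal H_t$, the point $z_t(a)=G^a_{t,K}(x_K,0)$ lies in $H$ only if $\mathcal T^a_t\subset H$. For the initial state of this equilibrium, fix an optimal solution of OCP, together with pieces and multipliers. This gives points $\xi_t(a)$ with last component $z_t(a)$.

Call the time $t$ \emph{flat} for $a$ if $z_t(a)$ lies in a member of $\mathcal H_t$. Lemma \ref{lem:generic}(b) with $r=1$ gives
\begin{equation}\label{eq:flat}
\Pr[t\text{ is flat}]\le\rho M_\ell\,\kappa\,2^{-K/(2\kappa)}\qquad(1\le t\le K').
\end{equation}
Call $t$ \emph{$j$-covered} if $\xi_t(a)$ lies in a member of $\mathcal W^j_t$. Call it \emph{lost at level $j$} if it is $j$-covered, but is neither $(j+1)$-covered nor flat. Every time is $0$-covered, by Lemma \ref{lem:variation}(c). Every $\ell$-covered time is flat, since $2d-\ell<\nu$. Hence every time is flat or is lost at some level $j<\ell$.

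\emph{Step 4: few times are lost.} Let $I$ be a window of level $j$. We claim that
\begin{equation}\label{eq:lost}
\Pr[\text{more than $dT_j$ times in $I$ are lost at level $j$}]\le\frac1{8\ell}.
\end{equation}
Suppose that the event occurs for the word $a$. Then there are lost times $t_0<\dots<t_d$ in $I$ with consecutive gaps at least $T_j$. Choose $W_l\in\mathcal W^j_{t_l}$ containing $\xi_{t_l}(a)$. Let $\mathcal A$ be the space \eqref{eq:window} for these choices, the letters of $a$, and the pieces fixed in Step 3. It contains $(\xi_k(a))_{k\in I}$.

The projection of $\mathcal A$ to time $t_l$ contains $\xi_{t_l}(a)$ and is contained in $W_l$. Since $t_l$ is not $(j+1)$-covered, this projection has dimension at least $2d-j$. So it equals $W_l$. Since $t_l$ is not flat, $z(W_l)=Z$. Lemma \ref{lem:form} therefore applies to $\mathcal X=\vec{\mathcal A}$. It shows that $\omega_{W_1}\ne0$ and that \eqref{eq:transport} holds.

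There are at most $(2L_jM_j)^2$ possibilities for $(t_0,t_1,W_0,W_1)$. Fix one of them, independently of $a$, with $t_1-t_0\ge T_j$ and $\omega_{W_1}\ne0$. Choose $e,\tilde e\in Z_{W_1}$ with $\omega_{W_1}(e,\tilde e)=1$, and extend $\omega_{W_0}$ to a skew form $\omega$ on $Z$. The vectors $y=\vec G^0_{t_0,t_1}e$ and $\tilde y=\vec G^0_{t_0,t_1}\tilde e$ are linearly independent. If \eqref{eq:transport} holds for $a$, then $\hat G^a_{t_0,t_1}$ is a zero of
\[
\varphi(g)=\omega(\vec g\,y,\vec g\,\tilde y)-1,
\]
a polynomial of degree at most $2$. Since $\nu\ge3$, some linear $g\in\mathcal G$ exchanges $y$ and $\tilde y$. Then $\varphi(g)+\varphi(\mathrm{id})=-2$, so $\varphi$ does not vanish identically on $\mathcal G$. By Lemma \ref{lem:generic}(a), \eqref{eq:transport} has probability at most $2\kappa2^{-T_j/\kappa}$. A union bound and \eqref{eq:gamma} give \eqref{eq:lost}.

\emph{Step 5: counting.} By \eqref{eq:lost}, the expected number of times in $I$ that are lost at level $j$ is at most
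\[
dT_j+\frac{\#I}{8\ell}\le\frac{\#I}{4\ell}.
\]
Summing over all windows and levels, the expected number of lost times is at most $K'/4$. If $\ell=0$, there are none. So some $t\le K'$ is flat with probability at least $3/4$. Comparing with \eqref{eq:flat} gives $\log M_\ell\ge K/(2\kappa)-O(1)$. Since also $\log M_\ell\ge1$, we obtain $\log M_\ell=\Omega(K)$. The last statement follows by taking $M=2^m$.
\end{proof}

\begin{remark}
A representation can be padded with constant state variables. For a generic game and $n\le d<\nu/2$, Theorems \ref{thm:exist}, \ref{thm:upper} and \ref{thm:main} therefore match: the least number of inequalities per stage is $\Theta(K)$, and the least number of pieces per stage is $2^{\Theta(K)}$. In this range, placing a copy of the whole remaining game inside each stage is optimal, up to a constant factor in the number of inequalities.
\end{remark}

\section{Illustration: two players and a planar state}\label{sec:example}
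Let $N=n=2$, so that $\nu=6$. The reference game has
\[
x_k=\begin{bmatrix}-48&80\\-48&80\end{bmatrix}x_{k-1}+u^1_{k-1}+u^2_{k-1},
\]
and player $i$ chooses the coordinate $v^i_k\in[0,2]$ of $v_k$. Her cost is
\[
J^i=\sum_{k=1}^K\beta^k\Big(|u^i_{k-1}|_2^2+\tfrac72|x_k|_2^2-\one'x_k+\tfrac1{12}(v^1_k)^2+\tfrac18(v^2_k)^2-x_k'v_k\Big).
\]
By Remark \ref{rem:potential}, its equilibrium solves a strictly convex problem with two states and four inequalities per stage. Table \ref{tab} shows what happens, for small $\beta$, after an arbitrarily small generic perturbation. The perturbed game is still strongly monotone and still has a unique equilibrium. A linear quadratic planner with a bounded number of inequalities per stage now needs six state variables, as many as the state and the two co-states together.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
State dimension $d$&2&3&4&5&6\\
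\midrule
Necessary&$\Omega(K)$&$\Omega(K^{1/2})$&$\Omega(K^{1/4})$&$\Omega(K^{1/6})$&--\\
Sufficient&$8K$&$8K$&$8K$&$8K$&$8$\\
\bottomrule
\end{tabular}
\caption{Inequalities per stage in a linear quadratic representation of a generic game with $N=n=2$.}
\label{tab}
\end{table}

\section{Conclusions}\label{sec:conclusions}
The reduction of \cite{PR20} from a constrained game to a control problem of the same size does not extend to a neighborhood of their class of games. For generic games in our family, with $N,n\ge2$, semialgebraic potential functions in the original variables are exponentially large in the horizon. Exact linear quadratic representations with a bounded number of inequalities per stage exist for all horizons precisely when the state dimension is at least $(N+1)n$.

For $(N+1)n/2\le d<(N+1)n$ we have not shown that the exponent $1/\rho$ is optimal, and in that range the lower bound covers only piecewise linear quadratic problems. The proofs use exact recovery of the equilibrium, time-varying perturbations and $n\ge2$. Approximate recovery, time-invariant data and scalar states are not covered by these results.

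\end{document}
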